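# Distribution-free conditional prediction for ARIMA and state-space time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction intervals for linear time series with a hidden state, such as ARIMA, vector ARIMA and additive exponential smoothing models. We assume that the innovations are i.i.d., that a bound $d$ on the dimensions is known, and that neither the state recursion nor the prediction filter has an explosive root. Theoretically, we show that the conditional distribution of the next response, given the entire past, can be estimated from $T$ observations with expected Kolmogorov error at most $C_d\log^9T/\sqrt T$. The constant depends only on $d$. The innovations need no moments and no density, the initial state is arbitrary, and unit roots are allowed in both the autoregressive and the moving-average part. Finite-sample guarantees on conditional coverage and on width follow. The rate is minimax up to logarithms, and uniform consistency is impossible once a fixed explosive root is allowed in either part. Methodologically, we give an explicit but computationally impractical procedure. Its analysis rests on a sampling inequality that holds simultaneously for all non-explosive linear filters of a given order applied to an i.i.d. sequence.

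## 1 Introduction

Forecasts of electricity load, renewable output and product demand are routinely issued with prediction intervals. An operator who acts on today's interval needs it to be reliable given today's history. Such a guarantee is most useful when it does not depend on the error distribution, which may have heavy tails, atoms or sharp peaks.

Xu and Xie (2023) study this problem in the model $Y_t=f(X_t)+\epsilon_t$. For i.i.d. errors, they bound the conditional coverage gap of their method EnbPI by a constant multiple of
$$\sqrt{\log T/T}+(L+1)(\delta_T^{2/3}+\delta_T).$$
Here $L$ is the Lipschitz constant of the error distribution function and $\delta_T$ is the error of the fitted predictor. The first term comes from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and is distribution-free. The second is not, and the general analysis of $\delta_T$ is left open there. We ask whether some procedure can avoid the second term altogether.

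This requires a restriction on $f$ (Barber et al., 2021). We take the linear state-space family, which contains the ARIMA and additive exponential smoothing models that serve as classical baselines for EnbPI. These models are usually equipped with parametric error laws. We show that, in principle, nothing needs to be assumed about that law.

There are two obstacles. First, no rate of parameter estimation is sufficient by itself. If the error law has a narrow peak, the point prediction must be accurate to the unknown width of that peak, and at an atom it must be exact. Second, the state is hidden. With an unknown moving-average part, the prediction error is a filter of all past innovations, and the poles of this filter are estimated from the same innovations. One enormous innovation can affect every later prediction, and with unit roots its effect never fades.

### 1.1 Contributions

- For non-explosive linear state-space models of bounded dimension with i.i.d. innovations, we estimate the one-step conditional distribution at the DKW rate, up to logarithms (Theorem 1). The bound is uniform over coefficients, initial states and innovation laws. It yields conditional coverage and width guarantees (Corollary 1 and Theorem 2).
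- We prove a sampling inequality (Proposition 1). Outside a small set of times, the output of a non-explosive filter with i.i.d. input is at most $C\log T$ times its largest magnitude on a sparse random sample of earlier times. This holds for all filters of a given order at once.
- When roots of modulus up to a known $\rho\in[1,2]$ are allowed, we show that the minimax error is $\sqrt{1/T+(\rho-1)}$ up to logarithmic factors (Theorem 3).

Section 2 sets up the problem and Section 3 states the guarantees. Section 4 describes the procedure, Section 5 treats explosive roots, and Section 6 concludes. Appendix A contains the proofs.

### 1.2 Literature review

Conformal methods for time series mostly target marginal or long-run coverage. Split conformal prediction is approximately valid under mixing (Oliveira et al., 2024; Barber and Pananjady, 2026). Zhai et al. (2026) bound its marginal coverage and length under functional dependence, for a consistent fit and a regular score distribution. Jiang et al. (2026) avoid data splitting under a stability condition, and Gibbs and Candès (2021) control long-run coverage on arbitrary sequences. The conditional guarantees of Chernozhukov et al. (2021), Xu and Xie (2023) and Dai et al. (2026) require consistent estimation and a regular conditional law.

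The classical route estimates the error law from residuals. See Boldin (1982) and Wang et al. (2014) for autoregressions, Bai (1994) for ARMA models, Lee and Wei (1999) for unit roots, and Pascual et al. (2004) for bootstrap ARIMA intervals. These results are asymptotic and impose moment or smoothness conditions. We know of no earlier bound that is uniform over innovation laws for a model with an unknown moving-average part, even MA(1).

Finite-sample theory for linear systems usually concerns parameter error or squared loss. Simchowitz et al. (2018) treat marginally stable systems with light-tailed noise, and Yang and Shin (2026) treat stable systems under moment conditions. The closest relative of Proposition 1 is a lemma of Ghai et al. (2020): under bounded noise, the state of a marginally stable system is a small linear combination of its past states. For hidden states, their results assume Gaussian noise and a decaying Kalman filter. Our inequality puts no condition on the noise law, allows the system to be chosen in hindsight, and uses only a sparse sample of the past.

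Several ideas are borrowed. Fitting the most concentrated part of the residuals goes back to least median of squares (Rousseeuw, 1984). Lemma 2 is an elementary inequality of the type studied by Turán (1984), and our truncation follows the proof of the three-series theorem. The aggregation step, for which we claim no novelty, combines minimum-distance estimation (Yatracos, 1985; Bousquet et al., 2019), defensive forecasting (Vovk et al., 2005) and the update of Cesa-Bianchi et al. (2007).

## 2 Problem setup

We observe $Z_1,\dots,Z_T\in\mathbb R^d$, where $T\ge2$. The first coordinate of $Z_t$ is the response $Y_t$. The others hold any features that are available before $Y_{t+1}$ is revealed. We write
$$Y_t=f_t+\epsilon_t,\tag{1}$$
where $f_t$ is an unknown function of $Z_1,\dots,Z_{t-1}$, and $\epsilon_t$ is independent of the past with unknown distribution function $F$. The conditional distribution function of $Y_t$ is then $F_t(y)=F(y-f_t)$. The Kolmogorov distance is $\|G-G'\|=\sup_y|G(y)-G'(y)|$.

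A *filter of order $d$* is a tuple $(A,B,c,x_1)$ with $A,B\in\mathbb R^{d\times d}$ and $c,x_1\in\mathbb R^d$. Given inputs $u_t\in\mathbb R^d$, its output at time $t$ is $c^\top x_t$, where
$$x_{t+1}=Ax_t+Bu_t.$$
The filter is *admissible* if $A$ has spectral radius at most $1+1/T$. Smaller dimensions are included by padding with zeros. Throughout, $C$ denotes a constant that depends only on $d$ and may change from line to line. We put $\tau=\lfloor T/2\rfloor$, and a maximum over an empty set is zero.

### 2.1 Oracle prediction interval

An oracle who knows $f_{T+1}$ and $F$ reports a shortest closed interval with $F_{T+1}$-probability at least $1-\alpha$. Its width is $W(1-\alpha)$, where
$$W(\gamma)=\inf\{b-a:\ a\le b,\ \mathbb P(a\le\epsilon_1\le b)\ge\gamma\},\qquad\inf\emptyset=\infty.$$

### 2.2 Proposed prediction interval

Let $\Theta$ be the set of pairs $\vartheta$ consisting of an admissible filter of order $d$ and a real intercept. Let $f_t(\vartheta)$ be the intercept plus the output of the filter with input $(Z_t)$. Section 4 constructs $\hat\vartheta\in\Theta$ and a distribution function $\hat F$ with $T$ equally weighted atoms. We set
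$$\hat F_t(y)=\hat F\big(y-f_t(\hat\vartheta)\big),$$
and let $\widehat C^\alpha_{T+1}$ be a shortest closed interval with $\hat F_{T+1}$-probability at least $1-\alpha$. As in EnbPI, the interval is a point prediction plus two empirical quantiles, chosen to minimize the width.

## 3 Theoretical analysis

### 3.1 Coverage guarantees

**Assumption 1 (Innovations are i.i.d.).** The vectors $w_1,\dots,w_{T+1}\in\mathbb R^d$ are i.i.d., and $\epsilon_t$ is the first coordinate of $w_t$.

*Discussion on Assumption 1.* The law of $w_t$ is arbitrary. It may be discrete, singular, degenerate or without any moment, and its coordinates may be dependent. The next result, our main tool, requires nothing more of it.

**Proposition 1 (Sampling inequality).** *Let $(w_t,I_t)\in\mathbb R^d\times\{0,1\}$, $t\le T$, be i.i.d. with $\mathbb P(I_t=1)=p>0$. Call $t$ marked if $I_t=1$. There are a random partition of $\{\tau+1,\dots,T+1\}$ into intervals and a random set of times $\mathcal D$ such that*
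$$\mathbb P(T+1\in\mathcal D)\le\frac{C\log^4T}{pT},$$
*and the following hold with probability at least $1-1/T$.*

1. *There are at most $C\log^2T$ intervals, and $|\mathcal D|\le C\log^4T/p$.*
2. *For every interval $(t_0,t_1]$ of the partition, every $t\in(t_0,t_1]\setminus\mathcal D$, and every output $(e_u)$ of an admissible filter of order $d$ with input $(w_u)$,*
$$|e_t|\le C\log T\cdot\max\{|e_u|:\ u\le t_0,\ u\text{ marked}\}.\tag{2}$$

The mark $I_t$ may depend on $w_t$. The filter in (2), including its initial state, may be chosen after all the data are seen.

**Assumption 2 (Linear, non-explosive dynamics).** Model (1) holds, and:

(a) $Z_t=MS_t+M'w_t$ and $S_{t+1}=A_0S_t+B_0w_t$, for some $S_1\in\mathbb R^d$ and $d\times d$ matrices $M,M',A_0,B_0$. The spectral radius of $A_0$ is at most $1+1/T$.

(b) $f_t$ is the output of an admissible filter of order $d$ with input $(Z_t)$.

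*Discussion on Assumption 2.* The main example is the innovations form $Z_t=MS_t+w_t$. There
$$S_{t+1}=(A_0-B_0M)S_t+B_0Z_t,$$
so the assumption holds whenever $A_0$ and $A_0-B_0M$ have spectral radius at most one. This covers ARIMA and seasonal ARIMA models whose autoregressive and moving-average polynomials have no zero in the open unit disc. Under the same spectral conditions it covers their vector and cointegrated versions, and additive exponential smoothing (Hyndman et al., 2008). Roots may be repeated, may lie on the unit circle and may cancel. The parameters need not be identifiable.

**Lemma 1 (Average accuracy).** *Under Assumptions 1 and 2, with probability at least $1-3/T$,*
$$\sum_{t=\tau+1}^T\|\hat F_t-F_t\|\le C\sqrt T\log^3T.$$

A second application of Proposition 1 transfers this average bound to the single time $T+1$.

**Theorem 1 (Conditional distribution).** *Under Assumptions 1 and 2, the error $\Delta_T=\|\hat F_{T+1}-F_{T+1}\|$ satisfies*
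$$\mathbb E\,\Delta_T\le r_T:=\frac{C\log^9T}{\sqrt T}.$$

**Corollary 1 (Conditional coverage gap).** *Under Assumptions 1 and 2, simultaneously for all $\alpha\in(0,1)$,*
$$\mathbb P\big(Y_{T+1}\in\widehat C^\alpha_{T+1}\mid Z_1,\dots,Z_T\big)\ge1-\alpha-2\Delta_T.$$
*In particular, the marginal coverage is at least $1-\alpha-2r_T$. If $F$ is continuous, then also*
$$\mathbb E\sup_\alpha\Big|\mathbb P\big(Y_{T+1}\in\widehat C^\alpha_{T+1}\mid Z_1,\dots,Z_T\big)-(1-\alpha)\Big|\le2r_T.$$

### 3.2 Width guarantees

For arbitrary $F$, the oracle interval need not be unique and $W$ may jump. We therefore compare widths at nearby levels.

**Theorem 2 (Width bound).** *Under Assumptions 1 and 2, simultaneously for all $\alpha\in(0,1)$,*
$$W(1-\alpha-2\Delta_T)\le|\widehat C^\alpha_{T+1}|\le W(1-\alpha+2\Delta_T).$$

**Remark 1 (Applicability and caveats).** The initial states may be random, provided they are independent of the innovations. One conditions on them, and Jensen's inequality extends Theorem 1 to the conditional law given the observations alone. This includes stationary ARMA processes. For the same reason, the results apply to a sliding window of length $T$ whenever the assumptions hold within that window, conditionally on what came before. The model must be correctly specified on the window. We have not optimized $C$, which grows very rapidly with $d$.

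## 4 The algorithm

The procedure first builds many point predictors, each fitted to a subset of observations that lie close to some filter. It combines their residual distributions online. It then selects one model that reproduces the combined forecasts.

**Algorithm 1.** Input: $Z_1,\dots,Z_T$ and $d$.

1. *Slab fits.* For $\tau\le t_0<T$, a *slab* is a set of the form
$$J=\{u\le t_0:\ |Y_u-f_u(\vartheta)|\le s\},\qquad\vartheta\in\Theta,\ s\ge0.$$
For each slab and each $k\ge1$, choose $\vartheta_{J,k}\in\Theta$ minimizing $\max_{u\in J}|Y_u-f_u(\vartheta)|$ to within $1/k$. The slab predicts $\limsup_kf_t(\vartheta_{J,k})$ at time $t>t_0$, or $0$ if this is infinite. List the slabs with labels $1,\dots,N_0$, allowing repetitions, where $N_0$ is the largest possible number of slabs.

2. *Experts.* An expert is a partition of $(\tau,T]$ into at most $\lceil\log^3T\rceil$ intervals $(t_0,t_1]$, with a label for each. On $(t_0,t_1]$, its point prediction $\tilde f_t$ is that of the slab with this label at time $t_0$. Its forecast $G_t$ is the empirical distribution of
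$$\tilde f_t+Y_u-\tilde f_u,\qquad\tau<u<t.$$
At $t=\tau+1$ it is a point mass at zero. Number the experts $i=1,\dots,N$.

3. *Aggregation.* Start with weights $\lambda_i=1$, and put $\eta=\min\{1/2,\sqrt{\log(2N)/T}\}$. For $t=\tau+1,\dots,T$, let $y_1<\dots<y_K$ be the atoms of all the $G^i_t$ together with one point to their right. Write $Qh=\int h\,dQ$. Find a saddle point $(Q_t,(h_{i,t})_i)$ of
$$\min_Q\max_{h_1,\dots,h_N}\sum_i\lambda_i\,(G^i_th_i-Qh_i).$$
Here $Q$ is a distribution on $\{y_1,\dots,y_K\}$, and each $h_i$ lies in the convex hull of the functions $\pm\mathbf 1\{\cdot\le y_k\}$, $k<K$. Then multiply $\lambda_i$ by $1+\eta\,(h_{i,t}(Y_t)-Q_th_{i,t})$.

4. *Projection.* Return a pair $(\hat\vartheta,\hat F)$ minimizing
$$\sum_{t=\tau+1}^T\|Q_t-H(\cdot-f_t(\vartheta))\|$$
over $\vartheta\in\Theta$ and empirical distribution functions $H$ of $T$ real numbers.

### 4.1 Properties of the algorithm

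*Well-posedness.* The game in step 3 is bilinear on polytopes, so it has a saddle point. The objective in step 4 takes finitely many values, so its minimum is attained. Every choice is made from a semialgebraic family and can be made Borel measurably (van den Dries, 1998, Chapter 6). The forecasts $G^i_t$ and $Q_t$ depend only on $Z_1,\dots,Z_{t-1}$.

*Why a standard fit is not enough.* Let the $Y_t$ be independent uniform signs, and fit an AR(1) coefficient $\hat b$ by least squares. The usual forecast is the empirical law of $Y_t+\hat b(Y_T-Y_{t-1})$. With probability tending to one, $0<|\hat b|<1/2$. About half of each atom is then displaced by $2\hat bY_T$, so the Kolmogorov error is at least $1/4-o_P(1)$, although $\hat b$ is root-$T$ consistent.

*Computation.* The number of experts is superpolynomial in $T$, and steps 1 and 4 are nonconvex. The algorithm establishes what is statistically possible. We do not propose it for practical use.

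## 5 Prediction under explosive roots

For $\rho\in[1,2]$, consider all models that satisfy Assumptions 1 and 2 with both spectral bounds replaced by $\rho$. Let $R(T,d,\rho)$ be the minimax expected Kolmogorov error for estimating $F_{T+1}$ over this class. Put $n=\min\{T,\lfloor1/(\rho-1)\rfloor\}$, with $n=T$ when $\rho=1$.

**Theorem 3 (Minimax rate).**
$$\frac1{11\sqrt n}\le R(T,d,\rho)\le\frac{C\log^9(2n)}{\sqrt n}.$$
*The lower bound already holds for Gaussian AR(1) models, and separately for Gaussian MA(1) models, with arbitrary fixed initial values.*

For fixed $d$, uniformly consistent estimation is therefore possible along a sequence $\rho_T\in[1,2]$ exactly when $\rho_T\to1$. Neither spectral condition in Assumption 2 can be dropped.

## 6 Conclusions and discussions

In non-explosive linear state-space models with i.i.d. innovations, conditional coverage requires no smoothness, moments, mixing or separate assumption on estimation quality. For fixed dimension and up to logarithms, the next conditional distribution can be learned as quickly as a distribution function from i.i.d. data.

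Three questions remain. The first is whether an efficient algorithm can attain the same guarantee. The second is the correct dependence on $d$ and on $\log T$. The third is whether the result extends to conditionally heteroskedastic models, where prediction errors are no longer linear in the innovations.

## Appendix A. Proofs

Write $\ell=\log T$. Intervals of times consist of integers. Besides the Bernstein, Chernoff, Azuma and DKW inequalities (Massart, 1990), we use four known results.

**(F1) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A family of $k$ polynomials of degree at most $D$ in $q$ real variables has at most $(8eDk)^q$ sign patterns in $\{-,0,+\}^k$. In particular, there are at most $T^C$ patterns when $k,D\le T^C$ and $q\le C$.

**(F2) Nets** (Blumer et al., 1989). Consider a suitably measurable class of sets with growth function $\Pi$, and $k\ge8/\delta$ i.i.d. points. The probability that some set of measure greater than $\delta$ contains none of the points is at most $2\Pi(2k)2^{-\delta k/2}$. We apply this only to semialgebraic families, which meet the measurability requirement.

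**(F3) Lévy and Kolmogorov inequalities** (Ledoux and Talagrand, 1991, Proposition 2.3; Shiryaev, 1996, Section IV.2). Let $X_1,\dots,X_n$ be independent and symmetric, with partial sums $\Sigma_k$. Both $\mathbb P(\max_k|X_k|>x)$ and $\mathbb P(\max_k|\Sigma_k|>x)$ are at most $2\mathbb P(|\Sigma_n|>x)$. If also $|X_k|\le b$, then
$$\mathbb P(\max_k|\Sigma_k|\le x)\cdot\operatorname{Var}\Sigma_n\le(x+b)^2.$$

**(F4) Centerpoints** (Rado, 1946). Every probability measure on $\mathbb R^d$ has a point $m$ such that each closed halfspace containing $m$ has measure at least $1/(d+1)$.

### A.1 Two lemmas on noiseless sequences

Call $(\phi_t)_{t\ge a}$ *free* if $\phi_t=c^\top A^{t-a}x$, where $A$ is a $(d+1)\times(d+1)$ matrix of spectral radius at most $1+1/T$. Put $\Gamma=4^{8(d+1)^2}$.

**Lemma 2.** *Let $\phi$ be free, and let $U$ be an interval of $n$ times in its domain, with $\Gamma\le n\le T$. If $\max U<t\le\max U+3n$, then at least $n/\Gamma$ times $u\in U$ satisfy $|\phi_u|\ge|\phi_t|/\Gamma$.*

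*Proof.* Put $k=d+1$ and take an integer $b\in[n/(2k),n/k]$. The progression $t-b,t-2b,\dots$ has $k$ consecutive terms in $U$, each of the form $t-ib$ with $1\le i\le8k$.

The eigenvalues of $A^b$ have modulus less than $3$. By the Cayley–Hamilton theorem, each value of $|\phi|$ along the progression is at most $4^k$ times the largest of the $k$ values preceding it in time. Iterating at most $8k$ times shows that one of the terms $u=t-ib$ in $U$ has $|\phi_u|\ge|\phi_t|/\Gamma$.

There are at least $n/(4k)$ choices of $b$, and each $u$ arises from at most $8k$ of them. Finally, $32k^2\le\Gamma$. ∎

Say that a set of times $P$ *controls* an interval $U$ if every free sequence starting at $\min U$, with $|\phi_u|\le1$ on $P\cap U$, satisfies
$$|\phi_t|\le\Gamma\qquad\text{for }\max U<t\le\max U+3|U|.$$
Constant sequences are free, so this forces $P\cap U\neq\emptyset$. Put $n_0=\lceil C_1\ell/p\rceil$, where $C_1$ is a large constant.

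**Lemma 3.** *In the setting of Proposition 1, let $\mathcal D_0$ be a random set such that the event $u\in\mathcal D_0$ is determined by $w_1,\dots,w_{u-1}$. With probability at least $1-T^{-2}$, the marked times outside $\mathcal D_0$ control every interval $U\subset[1,T]$ with $|U|\ge\max\{n_0,2\Gamma|\mathcal D_0|\}$.*

*Proof.* By (F1), there are at most $T^C$ sets of the form $V=\{u\in U:|\phi_u|>1\}$, over all $U$ and $\phi$. This family is deterministic.

If control fails, Lemma 2 gives such a set with $|V|\ge|U|/\Gamma$ and with no marked time in $V\setminus\mathcal D_0$. Moreover $|V\setminus\mathcal D_0|\ge n_0/(2\Gamma)$. For fixed $V$, reveal the pairs $(w_u,I_u)$ in order. Each time in $V\setminus\mathcal D_0$ is marked with conditional probability $p$, so this event has probability at most $\exp(-pn_0/(2\Gamma))$. A union bound finishes the proof when $C_1$ is large. ∎

### A.2 Proof of Proposition 1

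We may assume $pT\ge C_*\ell^4$, where $C_*$ is a large constant chosen last. Otherwise, let $\mathcal D$ contain all times and use a single interval. In particular, we may assume that $T$ is large.

The class of outputs is closed under scalar multiplication. It therefore suffices to prove $|e_t|\le C\ell$ for outputs with $|e_u|\le1$ at all marked $u\le t_0$. For a filter, let $g_j=c^\top A^{j-1}B$ be the row vector that multiplies the input at lag $j$. Let $\tilde w,\tilde w_1,\tilde w_2,\dots$ be independent copies of $w_1-w_2$.

**Step 1: bounded marked outputs force a small impulse response.** Fix $n$ with $n_0\le n\le T/12$. Take $k=\lfloor\tau/(3n)\rfloor\ge T/(20n)$ disjoint blocks of length $3n$ in $[1,\tau]$. Call a block *compatible* with $(A,B,c)$ if some state at the start of the block makes the output at most $1$ in absolute value at all its marked times.

Compatibility is the feasibility of a system of linear inequalities in that state. A feasible system has a basic feasible solution. By Cramer's rule, feasibility is thus determined by the signs of the minors, of order at most $d+1$, of the augmented matrix. These minors are polynomials in $(A,B,c)$. By (F1), any $2k$ blocks therefore have at most $T^C$ compatibility patterns.

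The blocks are i.i.d. By (F2) and a union bound over $n$, the following holds with probability at least $1-T^{-2}$: for every $n$, if all $k$ blocks are compatible with an admissible $(A,B,c)$, then a fresh block is incompatible with it with probability at most $Cn\ell/T$.

Fix such a triple and draw a fresh block on the times $1,\dots,3n$. Let $t$ be its last marked time in $(2n,3n]$, if there is one. Form a second block by resampling the pairs at times $t-n,\dots,t-1$. The event $\{t=t'\}$ depends only on the pairs at times $t'$ and later. Hence the second block has the same law as the first. Given $t$, the resulting input differences are independent copies of $\tilde w$.

By Lemma 3, except with probability $T^{-2}$, the time $t$ exists and the marks control $[1,n]$. Suppose also that both blocks are compatible, with outputs $e$ and $e'$. Let $\phi$ be the free sequence generated by the difference of their initial states. Then $e_u-e'_u=\phi_u$ for $u\le n$, and
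$$e_t-e'_t=\phi_t+\sum_{j=1}^ng_j(w_{t-j}-w'_{t-j}).$$
We have $|\phi_u|\le2$ at the marked $u\le n$, so $|\phi_t|\le2\Gamma$. Since $|e_t-e_t'|\le2$, the sum is at most $4\Gamma$ in absolute value. It follows that
$$\mathbb P\Big(\Big|\sum_{j=1}^ng_j\tilde w_j\Big|>4\Gamma\Big)\le\delta_n:=\frac{C_2n\ell}T.\tag{3}$$

Put $n_*=\lfloor T/(C_4\ell)\rfloor$, with $C_4$ large enough that $n_*\le T/12$ and $\delta_{n_*}\le1/8$. Taking $C_*$ large ensures $n_0\le n_*$. Let $\mathcal G$ be the *deterministic* set of admissible triples satisfying (3) for all $n_0\le n\le n_*$. We have shown that, with probability at least $1-T^{-2}$, every admissible filter with $|e_u|\le1$ at all marked $u\le\tau$ has its triple in $\mathcal G$.

**Step 2: one truncation serves all of $\mathcal G$.** Take a triple in $\mathcal G$ and a lag $j\le n_*$, and put $n=\max\{j,n_0\}$. By (F3) and independence,
$$\sum_{i\le n}\mathbb P(|g_i\tilde w|>4\Gamma)\le-\log(1-2\delta_n)\le4\delta_n.$$
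For every vector $z$, the sequence $i\mapsto g_iz$ is free. Therefore
$$\mathbf 1\{|g_jz|>4\Gamma^2\}\le\frac{2\Gamma}j\sum_{i\le j}\mathbf 1\{|g_iz|>4\Gamma\}.$$
For $j>\Gamma$ this is Lemma 2 with $U=[1,j-1]$. For smaller $j$, the term $i=j$ suffices. Taking $z=\tilde w$ gives $\mathbb P(|g_j\tilde w|>4\Gamma^2)\le8\Gamma\delta_n/j$.

Let $m$ be a centerpoint of the law of $w_1$. Put $\zeta_t=w_t-m$, and let $\zeta$ be a generic copy. By (F4), $\mathbb P(|y\zeta|>x)\le(d+1)\mathbb P(|y\tilde w|>x)$ for every row vector $y$ and every $x\ge 0$. Hence
$$\mathbb P(|g_j\zeta|>4\Gamma^2)\le\pi_j:=\frac{C_3\ell}T\max\{1,n_0/j\},$$
where $C_3$ does not depend on $C_4$. Define
$$\mathcal Y_j=\{y:\mathbb P(|y\zeta|>1)\le\pi_j\},\qquad K_j=\{z:|yz|\le d\text{ for all }y\in\mathcal Y_j\}.$$
Then
$$\mathbb P(\zeta\notin K_j)\le d\pi_j,\qquad\sup_{z\in K_j}|g_jz|\le\Gamma_1:=4d\Gamma^2\quad\text{throughout }\mathcal G.\tag{4}$$

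The second claim holds because $g_j/(4\Gamma^2)\in\mathcal Y_j$. For the first, take a finite subset of $\mathcal Y_j$ and choose from it a basis of its span with maximal volume. By Cramer's rule, every member of the subset is a combination of these at most $d$ vectors with coefficients in $[-1,1]$. So the probability that some member has $|y\zeta|>d$ is at most $d\pi_j$. Now let the subset increase to a countable dense subset of $\mathcal Y_j$.

For $j\ge n_0$, the set $K_j$ does not depend on $j$; call it $K$. By taking $C_4$ and then $C_*$ large, we ensure
$$\sum_{j\le n_*}d\pi_j\le\frac{dC_3\ell}T\big(n_*+n_0(1+\ell)\big)\le\frac1{16}.\tag{5}$$

**Step 3: the truncated sums are uniformly small.** Put
$$V_j(z)=g_jz\,\mathbf 1\{z\in K_j\},\qquad\nu_j=\mathbb EV_j(\zeta).$$
Let $\zeta'_j$ be independent copies of the $\zeta_j$. By (3)–(5), the symmetric sum $\sum_{j\le n_*}(V_j(\zeta_j)-V_j(\zeta'_j))$ exceeds $4\Gamma$ in absolute value with probability at most $1/4$. Its terms are bounded by $2\Gamma_1$. So (F3) gives
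$$\sum_{j\le n_*}\operatorname{Var}V_j(\zeta)\le(4\Gamma+2\Gamma_1)^2.$$

Next we discretize $\mathcal G$. The function $|y|_j=\sup_{z\in K_j}|yz|$ is a seminorm on the subspace where it is finite. By Auerbach's lemma, there are at most $d$ linear functionals $\psi_{j,i}$ such that, on this subspace,
$$\max_i|\psi_{j,i}(y)|\le|y|_j\le d\max_i|\psi_{j,i}(y)|.$$
Extend them linearly to all row vectors. Each $\psi_{j,i}(g_j)$ is a polynomial in $(A,B,c)$, with values in $[-\Gamma_1,\Gamma_1]$ on $\mathcal G$. Round all these values down to multiples of $1/T$. By (F1), this divides $\mathcal G$ into at most $T^C$ classes. Within a class, the functions $V_j$ differ uniformly by at most $d/T$.

Apply Bernstein's inequality to one representative of each class. With probability at least $1-T^{-2}$,
$$\Big|\sum_{j=1}^k\big(V_j(\zeta_{u-j})-\nu_j\big)\Big|\le C_5\ell\tag{6}$$
for all triples in $\mathcal G$, all $u\le T+1$ and all $k\le\min\{n_*,u-1\}$.

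The map $y\mapsto\mathbb E[y\zeta\,\mathbf 1\{\zeta\in K\}]$ is linear on the subspace where $|y|_{n_0}<\infty$. Hence there is a vector $\mu$ such that $\nu_j=g_j\mu$ for $n_0\le j\le n_*$.

**Step 4: the partition and the exceptional set.** Call $v\in[0,T]$ a *break* if $v=0$, or $\zeta_v\notin K$, or $T-v$ is a positive multiple of $n_*$. Call $u\le T+1$ *disturbed* if $\zeta_{u-j}\notin K_j$ for some $1\le j<\min\{n_0,u\}$. Let $\mathcal D_0$ be the set of disturbed times.

We have
$$|\mathcal D_0|\le\sum_{v\le T}\#\{j<n_0:\zeta_v\notin K_j\}.$$
The summands are independent, lie in $[0,n_0]$, and have total mean at most $Cn_0\ell^2$. The expected number of breaks is at most $C\ell$. By Chernoff's bound, with probability at least $1-2T^{-2}$ there are at most $C\ell$ breaks and $|\mathcal D_0|\le C_6n_0\ell^2$.

Put $n_1=\lceil2\Gamma C_6n_0\ell^2\rceil$. Then $n_0\le n_1\le C\ell^3/p$, and $4n_1\le n_*$ when $C_*$ is large. By Lemma 3, except with a further probability $T^{-2}$, the undisturbed marks control every interval in $[1,T]$ of length at least $n_1$.

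Let $v(t)$ be the last break before $t$, and set
$$\mathcal D=\{t\in(\tau,T+1]:\ t\in\mathcal D_0\text{ or }t-v(t)\le4n_1\}.$$
Cut $(\tau,T+1]$ at the points $v$ and $v+2^i$, for all breaks $v$ and all $i\ge0$. On the events above there are at most $C\ell^2$ intervals, and $|\mathcal D|\le C\ell^4/p$. No deterministic break lies within $4n_1$ of $T+1$, so
$$\mathbb P(T+1\in\mathcal D)\le\sum_{j<n_0}d\pi_j+4n_1d\pi_{n_0}\le\frac{C\ell^4}{pT}.$$

**Step 5: extrapolation.** The events used so far hold together with probability at least $1-5T^{-2}\ge1-1/T$. Work on their intersection. Take $t\in(t_0,t_1]\setminus\mathcal D$ and an output with $|e_u|\le1$ at all marked $u\le t_0$. Since $t_0\ge\tau$, its triple lies in $\mathcal G$.

Put $v=v(t)$, choose $i$ with $2^i<t-v\le2^{i+1}$, and let $U=(v+2^{i-1},v+2^i]$. Then
$$|U|>n_1,\qquad\max U\le t_0,\qquad0<t-\max U\le2|U|.$$
Let $u\in[\min U,t]$ be undisturbed, and put $k=u-v-1$, so that $n_0\le k\le n_*$. There is no break strictly between $v$ and $t$. Hence $\zeta_{u-j}\in K_j$ for every $j\le k$, and
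$$e_u=\phi_u+\sum_{j=1}^k\big(V_j(\zeta_{u-j})-\nu_j\big),$$
where
$$\phi_u=c^\top A^{u-v-1}x_{v+1}+\sum_{j=1}^{u-v-1}g_j(m+\mu)+\sum_{j<n_0}(\nu_j-g_j\mu).$$

The sequence $\phi$ is a constant plus the output of the filter under the constant input $m+\mu$. Adding one constant state coordinate shows that it is free. By (6), $|\phi_u|\le1+C_5\ell$ at the undisturbed marks in $U$. These control $U$, so $|\phi_t|\le\Gamma(1+C_5\ell)$. Since $t$ is undisturbed, (6) gives $|e_t|\le C\ell$. ∎

### A.3 Proof of Lemma 1

We may assume that $T$ is large, since otherwise the claim is absorbed by $C$. We begin with two observations.

First, for every $\vartheta\in\Theta$ and $\kappa\in\mathbb R$, the sequence $f_t(\vartheta)-f_t-\kappa$ is the output of an admissible filter of order $3d+1$ with input $(w_t)$. To see this, stack $S_t$, the state of the true filter, the state of $\vartheta$ and the constant $1$. The transition matrix is block triangular, and its diagonal blocks have spectral radius at most $1+1/T$. So Proposition 1, with $3d+1$ in place of $d$, applies to all these sequences. Write $\Lambda=C\ell$ for the factor in (2).

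Second, the function $\omega(h)=\sup_x\{F(x+h)-F(x)\}$, $h\ge0$, is nondecreasing and subadditive. It satisfies
$$\|F(\cdot+a)-F(\cdot+b)\|=\omega(|a-b|).$$

**A good expert exists.** Put $p=\ell^2/\sqrt T$. Let $[\kappa-s,\kappa+s]$ be a shortest closed interval with $F$-probability at least $p$; it exists by tightness. Then $\omega(s)\le p$, by minimality if $s>0$ and trivially if $s=0$.

Mark the times with $|\epsilon_t-\kappa|\le s$, and thin them independently so that the marking probability is exactly $p$. The marks are used only in the analysis. Work on the event of Proposition 1.

For an interval $(t_0,t_1]$ of its partition with $t_0<T$, the set $J=\{u\le t_0:|\epsilon_u-\kappa|\le s\}$ is a slab. It contains all marked $u\le t_0$. The true filter with intercept $\kappa$ fits it to within $s$, so
$$|f_u(\vartheta_{J,k})-f_u-\kappa|\le2s+1/k,\qquad u\in J.$$
Apply (2) and let $k\to\infty$. The partition has at most $C\ell^2\le\lceil\ell^3\rceil$ intervals. Hence some expert satisfies
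$$|\tilde f_t-f_t-\kappa|\le2\Lambda s\qquad\text{for all }t\in(\tau,T]\setminus\mathcal D.$$

For $t,u\notin\mathcal D$, the number $\tilde f_t+Y_u-\tilde f_u$ is within $4\Lambda s$ of $f_t+\epsilon_u$. Let $\tilde F_k$ be the empirical distribution function of $\epsilon_{\tau+1},\dots,\epsilon_{\tau+k}$. For $t\notin\mathcal D$ and $k=t-\tau-1\ge1$, it follows that
$$\|G_t-F_t\|\le\|\tilde F_k-F\|+\lceil4\Lambda\rceil p+|\mathcal D|/k.$$
By the DKW inequality, $\|\tilde F_k-F\|\le C\sqrt{\ell/k}$ for all these $k$, with probability at least $1-1/T$. Summing over $t$ gives
$$\sum_{t=\tau+1}^T\|G_t-F_t\|\le C\Big(\sqrt{T\ell}+\ell pT+\frac{\ell^5}p\Big)\le C\ell^3\sqrt T.\tag{7}$$

**Aggregation tracks every expert.** All weights stay positive. So at the saddle point in step 3, each $h_{i,t}$ maximizes its own term, and
$$G^i_th_{i,t}-Q_th_{i,t}=\|G^i_t-Q_t\|.$$
Optimality of $Q_t$ gives $\sum_i\lambda_i(h_{i,t}(y)-Q_th_{i,t})\le0$ for $y\in\{y_1,\dots,y_K\}$. This extends to every real $y$. Indeed, all the $h_{i,t}$ take the same values at $y$ as at the smallest $y_k\ge y$, or as at $y_K$ if there is none.

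Put $\xi_{i,t}=h_{i,t}(Y_t)-Q_th_{i,t}\in[-1,1]$. The total weight never increases, so $\prod_t(1+\eta\xi_{i,t})\le N$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\sum_t\xi_{i,t}\le\frac{\log N}\eta+\eta T.$$
The conditional mean of $\xi_{i,t}$ given the past is
$$F_th_{i,t}-Q_th_{i,t}\ge\|G^i_t-Q_t\|-\|G^i_t-F_t\|.$$
Apply Azuma's inequality, a union bound over $i$ and the triangle inequality. With probability at least $1-1/T$, for all $i$,
$$\sum_t\|Q_t-F_t\|\le2\sum_t\|G^i_t-F_t\|+C\sqrt{T\log(2NT)}.\tag{8}$$
(If $\eta=1/2$, this bound is trivial.) By (F1), $N_0\le T^C$, so $\log N\le C\ell^4$. Combining (7) and (8) gives $\sum_t\|Q_t-F_t\|\le C\ell^3\sqrt T$.

**Projection.** The empirical distribution of the quantiles $F^{-1}((i-\frac12)/T)$, $1\le i\le T$, is within $1/T$ of $F$. Together with the true filter, it is a candidate in step 4. By minimality and the triangle inequality,
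$$\sum_t\|\hat F_t-F_t\|\le2\sum_t\|Q_t-F_t\|+1.$$
The three exceptional events have total probability at most $3/T$. ∎

### A.4 Proof of Theorem 1

Again assume that $T$ is large. Put $e_t=f_t(\hat\vartheta)-f_t$ and
$$D_t=\|\hat F_t-F_t\|=\|\hat F-F(\cdot+e_t)\|.$$
The triangle inequality gives
$$\omega(|e_t-e_u|)\le D_t+D_u,\qquad D_t\le D_u+\omega(|e_t-e_u|).\tag{9}$$

For $i=0,\dots,i_*=\lfloor\log_2T\rfloor$, draw a set $P_i\subset(\tau,T]$ by including each time with probability $p_i=2^i/T$. All these draws are independent of one another and of the innovations.

Apply Proposition 1 to the inputs $w_{\tau+1},\dots,w_T$ with marks $P_i$. It is uniform over filters and initial states, so it covers $e_t-\kappa$ for every $\kappa$, even though $\hat\vartheta$ depends on the data. We obtain an event $E_i$, determined by the innovations and $P_i$, with $\mathbb P(E_i^c)\le C\ell^42^{-i}$. On $E_i$,
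$$|e_{T+1}-\kappa|\le\Lambda\max_{u\in P_i}|e_u-\kappa|\qquad\text{for all }\kappa\in\mathbb R.$$
In particular, $P_i$ is nonempty on $E_i$. Take $\kappa=e_{u_0}$ for some $u_0\in P_i$, and put $\sigma_i=\sum_{u\in P_i}D_u$. By (9) and subadditivity of $\omega$,
$$D_{T+1}\le(1+2\lceil\Lambda\rceil)\,\sigma_i\qquad\text{on }E_i.$$
Using the first $i$ for which $E_i$ occurs, we get
$$D_{T+1}\le C\ell\Big(\sigma_0+\sum_{i=1}^{i_*}\sigma_i\mathbf 1\{E_{i-1}^c\}\Big)+\mathbf 1\{E_{i_*}^c\}.$$

On the event of Lemma 1, the conditional mean of $\sigma_i$, given the innovations and the other sets, is at most $p_iC\ell^3\sqrt T$. Off that event, use $D_{T+1}\le1$. Therefore
$$\mathbb ED_{T+1}\le\frac3T+C\ell^4\sqrt T\Big(\frac1T+\sum_{i=1}^{i_*}\frac{2^i}T\cdot\frac{C\ell^4}{2^i}\Big)+\frac{C\ell^4}T\le\frac{C\ell^9}{\sqrt T}.\qquad∎$$

### A.5 Proofs of Corollary 1 and Theorem 2

The probabilities that $\hat F_{T+1}$ and $F_{T+1}$ assign to any interval differ by at most $2\Delta_T$. This gives the lower bound on coverage, and hence the lower bound on width.

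Any closed interval with $F_{T+1}$-probability at least $1-\alpha+2\Delta_T$ has $\hat F_{T+1}$-probability at least $1-\alpha$. This gives the upper bound on width.

Finally, write $\widehat C^\alpha_{T+1}=[a,b]$. Since $\hat F_{T+1}$ has finite support and $[a,b]$ is shortest, $[a,b)$ has $\hat F_{T+1}$-probability less than $1-\alpha$. If $F$ is continuous, the conditional coverage of $[a,b]$ equals that of $[a,b)$, and so is at most $1-\alpha+2\Delta_T$. Taking expectations and applying Theorem 1 completes the proof. ∎

### A.6 Proof of Theorem 3

*Upper bound.* The case $n=1$ is trivial. Otherwise, run Algorithm 1 on the last $n$ observations. Given the earlier innovations, the states at the start of this window are fixed, and $\rho\le1+1/n$. Theorem 1 applies with $n$ in place of $T$.

*Lower bound.* We use two models with standard normal innovations. Note that
$$\sum_{j=1}^T\rho^{-2j}\le\min\{T,1/(\rho^2-1)\}\le n.$$

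For the moving-average case, let $Y_t=\epsilon_t-\rho\epsilon_{t-1}$, with fixed initial value $\epsilon_0=0$ or $\epsilon_0=\rho^{-T-1}/\sqrt n$. Here $A_0=0$. The prediction filter is $x_{t+1}=\rho x_t+Y_t$ and $f_t=-\rho x_t$, with $x_1=\epsilon_0$. On the same data, the two values of $f_t$ differ by $\rho^{t-T-1}/\sqrt n$. The Kullback–Leibler divergence between the laws of $(Y_1,\dots,Y_T)$ is therefore
$$\frac1{2n}\sum_{j=1}^T\rho^{-2j}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The two versions of $F_{T+1}$ are at distance $2\Phi(1/(2\sqrt n))-1\ge0.38/\sqrt n$, where $\Phi$ is the standard normal distribution function. Integrate the triangle inequality against the minimum of the two laws. The two risks sum to at least $0.19/\sqrt n$, so one of them exceeds $1/(11\sqrt n)$.

For the autoregressive case, let $Y_t=\theta Y_{t-1}+\epsilon_t$ with $Y_0=y$, and take
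$$\theta=\rho\qquad\text{or}\qquad\theta=\rho-\frac{\rho^{-T}}{y\sqrt n}.$$
The prediction filter now has transition matrix zero. Let $y\to\infty$. Under the first model, $Y_t/y\to\rho^t$ in $L^2$. The divergence thus tends to the same value as above, and the difference between the two conditional means at time $T+1$ tends to $1/\sqrt n$ in probability. The same argument applies in the limit. ∎
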